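# Minimax Rates for Drift Diffusion on an Unknown Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional trends in viral phenotypes and locations are commonly measured by fitting Brownian diffusion with drift to serially sampled data. The phylogeny is unobserved, and it is either reconstructed beforehand from sequences or inferred jointly with the trait process. How precisely either approach can measure a trend has remained unclear. Here, we determine the minimax risk for the drift under the coalescent, up to constant factors, for every sample size, number of sampling dates, sequence length and trait dimension. With $n$ samples from a fixed time window and sequences of fixed length, the optimal mean squared error is of order $n^{-1/4}$ for one trait, $n^{-1/2}\log n$ for two, and $n^{-1/2}$ for three or more. A known tree yields $n^{-1/2}$ in every dimension. With one or two traits, sequences match this benchmark exactly when each lineage accumulates at least of order $\sqrt n$ substitutions over the window. Joint Bayesian inference attains these rates on average over the prior. In contrast, generalized least squares on any tree reconstructed from fixed-length sequences has mean squared error at least of order $1/\log n$.

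## 1 Introduction

Many pathogen populations evolve measurably during the period in which they are sampled (Drummond et al. 2003). This makes it possible to ask whether a trait, such as resistance to an antibody or geographic position, is moving in a particular direction. Shared ancestry complicates the question, because related samples do not provide independent evidence (Felsenstein 1985).

Gill et al. (2015) address this problem by adding a drift vector to the phylogenetic diffusion model of Lemey et al. (2010). They place a coalescent prior on the tree and analyze sequences and traits together. Their theory concerns identifiability on a given tree, and it leaves three questions open. How precisely can a drift be measured? How much of that precision comes from the sequences? And does joint modeling gain anything substantial over reconstructing the tree first?

Asymptotic theory for phylogenetic trait models largely treats the tree as known. Ané (2008) shows that some parameters cannot be estimated consistently on trees of bounded height, and Ho and Ané (2013) and Ané et al. (2017) develop the corresponding theory for Ornstein–Uhlenbeck processes. Bartoszek and Sagitov (2015) estimate a diffusion variance consistently on an unobserved Yule tree. The case for joint inference has been made on methodological and empirical grounds (Bastide et al. 2021; see also arXiv:2511.22005).

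The closest mathematical result comes from outside phylogenetics. Pasemann and Reiß (2025) obtain minimax rates for the transport coefficient of a linear stochastic heat equation observed with noise. In one spatial dimension their rate agrees with our rate for a single trait without sequences. Their analysis rests on Gaussian observation laws. Our observations are a mixture over trees, include sequences, and come from a population whose trait distribution has no density in two or more dimensions.

We answer all three questions for the constant drift model. We give an explicit estimator that requires no tree, and we prove that no estimator and no sampling schedule improves on it by more than a constant factor. To our knowledge, these are the first minimax rates for a trait parameter in the joint model of sequences, traits and an unknown genealogy. We also show that the usual two-step analysis converges at best logarithmically. Complete proofs appear in the Appendix.

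## 2 Methods

We observe $n\ge2$ aligned sequences $\mathbf X=(X_1,\dots,X_n)$ and traits $\mathbf Y=(Y_1,\dots,Y_n)$, with $Y_i\in\mathbb R^M$. The sampling dates $t_1,\dots,t_n\in[0,1]$ are fixed by design, and time runs forward.

### 2.1 Joint Modeling

The samples are related by a heterochronous coalescent tree (Kingman 1982; Rodrigo and Felsenstein 1999). Going backward in time, lineage $i$ appears at date $t_i$, and each pair of lineages present at date $t$ merges at rate $1/N_e(t)$. Sequences and traits are conditionally independent given the tree.

The trait starts from an unknown root value $y_0$. Its displacements along branches are independent, and on a branch of length $t$ the displacement has distribution
$$\mathcal N(t\mu,\;t\mathbf P^{-1}).$$
The drift $\mu$ is the parameter of interest.

The sequences have $L\ge0$ independent sites. Each follows a stationary Markov chain with known rate matrix $u\mathbf Q$, where $0<u\le1$. The matrix $\mathbf Q$ is irreducible, has at least two states, and has largest exit rate 1. We write
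$$\theta=uL.$$
Up to a constant, this is the expected number of substitutions per lineage over the window. The case $\theta=0$ corresponds to having no sequences.

Fix $R\ge1$. The parameter space $\Theta$ consists of all $(\mu,y_0,\mathbf P,N_e)$ such that $|\mu|\le R$ and the eigenvalues of $\mathbf P$ and values of the measurable function $N_e$ lie in $[1/R,R]$. Throughout, the positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$, $R$ and $\mathbf Q$.

### 2.2 Sampling Schedules and Risk

For $m\ge2$, define the minimax risk
$$\mathcal R(n,m,\theta)=\inf_{\text{schedules}}\ \inf_{\hat\mu}\ \sup_{\Theta}\ E|\hat\mu(\mathbf X,\mathbf Y)-\mu|^2,$$
where a schedule has at most $n$ samples on at most $m$ distinct dates. Define $\mathcal R_{\rm tree}(n,m,\theta)$ in the same way for estimators that are also given the true dated tree.

The risk depends on $n$ and $m$ through
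$$q=\min(m,\lfloor\sqrt n\rfloor).$$
We call a schedule *regular* if each interval $I_k=[k/q,(k+1)/q)$, $0\le k<q$, contains at least $q$ samples. Taking $q$ samples on each of the dates $k/q$ gives one example.

The dimension enters through the nondecreasing function
$$K(x)=\begin{cases}\sqrt{1+x},&M=1,\\ \log(e+x),&M=2,\\ 1,&M\ge3.\end{cases}$$
It satisfies
$$K(\lambda x)\lesssim(1+\sqrt\lambda)\,K(x)\qquad(\lambda,x\ge0).\tag{1}$$

### 2.3 A Pairwise Estimator

Given a regular schedule, retain exactly $q$ samples from each $I_k$ and put $h=1/q$. Group the intervals into $\lfloor q/3\rfloor$ disjoint *blocks* of three consecutive intervals. A *pair* $\alpha=(i,j)$ consists of a sample $i$ from the first interval of a block and a sample $j$ from the third. Its time lag $\Delta_\alpha=t_j-t_i$ lies in $[h,3h]$.

We weight each pair by sequence similarity at the first $L'=\min(L,\lfloor q/u\rfloor)$ sites:
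$$W_\alpha=\prod_{k=1}^{L'}e^{u\Delta_\alpha\mathbf Q}(X_{ik},X_{jk})\in[0,1].$$
With $\mathcal A=\{\xi\in\mathbb R^M:1\le|\xi|\le2\}$, let
$$S(b)=\sum_\alpha W_\alpha\int_{\mathcal A}\cos\!\left(\frac{\xi\cdot(Y_j-Y_i-b\Delta_\alpha)}{\sqrt h}\right)d\xi .\tag{2}$$
The *pairwise estimator* maximizes $S(b)$ over $|b|\le R$. It finds the velocity that best aligns the fine structure of the trait distribution at nearby dates. It uses neither $\mathbf P$ nor $N_e$.

## 3 The Precision of Joint Inference

**Theorem 1.** *For all $n,m\ge2$ and all sequence lengths,*
$$\mathcal R(n,m,\theta)\asymp\frac1q\,K\!\left(\frac q{1+\theta}\right).$$
*The pairwise estimator attains this order on every regular schedule. The lower bound holds even if $\mathbf P=\mathbf I$ and $N_e\equiv1$ are known.*

The posterior mean minimizes prior-averaged squared error. Hence, on a regular schedule and for any prior on $\Theta$, the posterior mean under the joint model has prior-averaged risk at most of this order. The lower bound also applies to relaxed drift models, since they contain constant drift as a special case.

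Theorem 1 has a direct consequence for design. With a bounded number of sampling dates, as in an idealized comparison of a historic and a contemporary cohort, the risk does not tend to zero however large the cohorts become. About $\sqrt n$ dates are necessary and sufficient to obtain the best rate from $n$ samples.

## 4 The Value of Sequence Data

To judge what sequences contribute, we compare them with the tree itself.

**Theorem 2.** *For all $n,m\ge2$ and all sequence lengths, $\mathcal R_{\rm tree}(n,m,\theta)\asymp1/q$.*

| Information besides dated traits | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| None | $n^{-1/4}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| Sequences, $1\le\theta\le\sqrt n$ | $n^{-1/4}\theta^{-1/2}$ | $n^{-1/2}\log(e+\sqrt n/\theta)$ | $n^{-1/2}$ |
| Sequences, $\theta\ge\sqrt n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| True tree | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

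Table 1: Order of the minimax mean squared error when $m\ge\sqrt n$.

For one or two traits, sequences are as useful as the true tree if and only if $1+\theta\gtrsim q$. For three or more, neither sequences nor the tree improve the rate. Geographic coordinates fall at the critical dimension.

The following picture explains the transition. The drift is measured from relatives separated by time of order $h$, whose traits differ by about $\sqrt h$. A relative at distance $r$ has a trait this close by chance with probability about $(h/r)^{M/2}$, and sequences expose it once $r$ exceeds $1/\theta$. The ratio of apparent to true close relatives is therefore about
$$1+\frac1h\int_h^{1/(1+\theta)}(h/r)^{M/2}\,dr,$$
which has the order of $K(q/(1+\theta))$ when $1+\theta\le q$. The main work of the proof is to show that no use of the full likelihood avoids this loss.

## 5 Conditioning on a Reconstructed Tree

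A two-step analysis estimates a dated tree from $\mathbf X$ and then maximizes the trait likelihood on that tree. The result is a generalized least squares estimate, so it has the form
$$\tilde\mu=\sum_{i=1}^n\lambda_i(\mathbf X)\,Y_i,\qquad\sum_i\lambda_i=0,\qquad\sum_i\lambda_it_i=1.\tag{3}$$
This class also contains averages of such estimates over a sequence-only posterior sample of trees, and ordinary regression of traits on dates.

**Theorem 3.** *Let $\mathbf P=\mathbf I$ and $N_e\equiv1$. For every schedule, every $\mu$ and every estimator of the form (3),*
$$E|\tilde\mu-\mu|^2\gtrsim\frac1{(1+\theta)\log n}.$$
*If the weights do not depend on $\mathbf X$, then $E|\tilde\mu-\mu|^2\ge M$.*

Thus regression on dates never converges in mean square. For a genome of fixed length, a two-step analysis needs a sample size exponential in $1/\varepsilon$ to reach mean squared error $\varepsilon$, whatever method reconstructs the tree. Joint inference needs only a polynomial sample size, because the traits themselves help identify close relatives.

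## 6 Discussion

Joint models are often motivated by the need to propagate phylogenetic uncertainty. Our results show that they also change the rate at which a trend can be learned. They further show that the value of sequencing depends sharply on the dimension of the trait.

The results concern dense sampling from a neutral population whose coalescent time scale is comparable to the sampling window. We have not tracked the dependence on $R$, so the rates should not be applied directly to nearly starlike genealogies. We also assume that traits are measured without error, which matters because the pairwise estimator uses differences of size $q^{-1/2}$. Theorem 3 covers the linear estimators (3), and we do not claim that its bound is attained. Sharp rates for clade-specific drift on an unknown tree remain open.

# Appendix

We write $Z$ for the trait process with its drift removed, so that $Y_j-Y_i=Z_j-Z_i+\mu(t_j-t_i)$. MRCA stands for most recent common ancestor.

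## A Upper Bounds

Put $\kappa=K(q/(1+\theta))$ and $\theta'=uL'$. Then $\theta'h\le1$ and $1+\theta'\ge\min(1+\theta,q)$, so $K(q/(1+\theta'))\lesssim\kappa$. We may assume that $q$ exceeds a large constant, since the loss is at most $4R^2$.

Suppose the MRCA of $\alpha=(i,j)$ has date $t_j-D$. Given its state $\sigma$ at a site, the corresponding factor of $W_\alpha$ has mean
$$\sum_{\sigma'}e^{uD\mathbf Q}(\sigma,\sigma')^2\in[e^{-2uD},1].$$
Consider the stationary average of this quantity as a function of $uD$. It has negative derivative at zero, is below 1 at positive arguments, and has a limit below 1. Therefore
$$e^{-2\theta'D}\le E[W_\alpha\mid\text{tree}]\le e^{-c\theta'(D\wedge1)}.\tag{4}$$

**Lemma 1.** *For deterministic complex functions with $|\psi_\alpha|\le1$, let*
$$S_\alpha=W_\alpha\int_{\mathcal A}\psi_\alpha(\xi)\,e^{\mathrm i\xi\cdot(Z_j-Z_i)/\sqrt h}\,d\xi .$$
*The sum of the $S_\alpha$ over one block has variance $\lesssim q\kappa$.*

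**Proof:** There are $O(q^k)$ choices of pairs $\alpha,\beta$ in the block that involve $k\in\{2,3,4\}$ distinct tips. It suffices to show that
$$|\operatorname{Cov}(S_\alpha,S_\beta)|\lesssim h^{k-1}\kappa.\tag{5}$$
Restrict the coalescent to these tips. Let $\tau_1<\dots<\tau_{k-1}$ be the ages of its mergers, measured back from the end of the block, and put $\tau_0=0$. Their joint density is at most $Ce^{-c\tau_{k-1}}$.

Let $\tau_\alpha$ be the age of the MRCA of $\alpha$. Since $|\xi|\ge1$, the conditional mean of the integral in $S_\alpha$ is $O(e^{-c\tau_\alpha/h})$. In particular $|ES_\alpha|\lesssim h$, so the product of the means is within the bound (5) when $k\le3$.

For $k=4$, let $\mathcal B$ be the event that both pairs reach their MRCAs before any lineage of one pair merges with a lineage of the other. For $k\le3$, let $\mathcal B$ be empty.

*Outside $\mathcal B$.* One of the two paths joining the pairs passes through the root of the restricted tree. Let $\ell_1$ be the length covered by exactly one path and $\ell_2$ the length covered by both. Then
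$$\ell_1+\ell_2\ge\tau_{k-1}-3h,\qquad\ell_1\ge\tau_{k-2}-3h.$$
For disjoint paths, the second inequality follows from the first. Intersecting paths cover the whole restricted tree. Each contains at most two lineages at a given date, so whenever three lineages are present, one of them contributes to $\ell_1$.

Given the tree, the joint characteristic function of the two scaled trait differences at $\xi,\xi'\in\mathcal A$ is at most $\exp\{-c(\ell_1+\ell_2|\xi\pm\xi'|^2)/h\}$, with the sign fixed by the tree. We integrate over $\xi,\xi'$ and apply (4) to the path through the root. This gives
$$|E[S_\alpha\overline{S_\beta}\mid\text{tree}]|\lesssim e^{-c\tau_{k-2}/h}\,(1+\tau_{k-1}/h)^{-M/2}\,e^{-c\theta'(\tau_{k-1}\wedge1)}.$$
Integrating over the merger ages bounds the contribution outside $\mathcal B$ by
$$Ch^{k-2}\int_0^\infty(1+\tau/h)^{-M/2}e^{-c\theta'(\tau\wedge1)-c\tau}\,d\tau\lesssim h^{k-1}\kappa .$$

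*On $\mathcal B$.* The paths are disjoint, so the two trait differences are independent given the tree. The joint density of $(\tau_\alpha,\tau_\beta)$ on $\mathcal B$ is the product of the marginal densities times the probability of avoiding mergers between the pairs. That probability is $1-O(\tau_\alpha+\tau_\beta)$.

At each site, the two weight factors are independent given the states at the two MRCAs. Their conditional means lie in intervals of lengths $2u\tau_\alpha$ and $2u\tau_\beta$. Their covariance is thus at most $u^2\tau_\alpha\tau_\beta$ in absolute value, and
$$|\operatorname{Cov}(W_\alpha,W_\beta\mid\text{tree})|\le\theta'\tau_\alpha\tau_\beta.$$
Consequently
$$|E[S_\alpha\overline{S_\beta};\mathcal B]-ES_\alpha\,E\overline{S_\beta}|\lesssim\int_0^\infty\!\!\int_0^\infty e^{-c(\tau+\tau')/h}(\tau+\tau'+\theta'\tau\tau')\,d\tau\,d\tau'\lesssim h^3 .$$
This proves (5). ∎

**Proof of the upper bounds in Theorems 1 and 2:** Since $\mathcal A$ is symmetric, we may replace the cosine in (2) by a complex exponential. Lemma 1 then applies to every derivative of $S$, and each differentiation contributes a factor $O(\sqrt h)$.

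*The gradient.* The term of $\nabla S(\mu)$ indexed by $\alpha=(i,j)$ is $W_\alpha$ times an odd function of $Z_j-Z_i$. Let $j^\circ$ be the ancestor of $j$ at date $t_i$, and average over the evolution from $j^\circ$ to $j$. The weight becomes
$$\prod_{k\le L'}\sum_\sigma e^{u\Delta_\alpha\mathbf Q}(X_{ik},\sigma)\,e^{u\Delta_\alpha\mathbf Q}(X_{j^\circ k},\sigma),$$
which is symmetric in $i$ and $j^\circ$. The other factor becomes an odd function of $Z_{j^\circ}-Z_i$.

The lineages $i$ and $j^\circ$ are exchangeable, jointly with the data of any pair from an earlier block. Hence each term has mean zero, and terms from different blocks are orthogonal. Lemma 1 gives
$$E|\nabla S(\mu)|^2\lesssim q\cdot h\cdot q\kappa=q\kappa.\tag{6}$$

*The Hessian.* Let $d_\alpha$ be the length of the path joining $\alpha$. Then
$$-E\nabla^2S(b)=\sum_\alpha\frac{\Delta_\alpha^2}{h}\int_{\mathcal A}\xi\xi^{\mathsf T}\cos\!\left(\frac{\xi\cdot(\mu-b)\Delta_\alpha}{\sqrt h}\right)E\!\left[W_\alpha e^{-d_\alpha\xi^{\mathsf T}\mathbf P^{-1}\xi/(2h)}\right]d\xi .$$
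For large $q$, the cosine is at least $1/2$ whenever $|b|\le R$. With probability at least $ch$, the pair merges within time $h$ before $t_i$. By (4), the expectation in the integrand is therefore at least $ch$. There are of order $q^3$ pairs, so $-E\nabla^2S(b)\succeq c_0q\mathbf I$ on the ball, for a constant $c_0>0$.

By Lemma 1 and the triangle inequality over blocks, each derivative of $S$ of order between 2 and $M+2$ has standard deviation at most $Chq\sqrt{q\kappa}=C\sqrt{q\kappa}$. Sobolev's inequality on the ball yields
$$E\sup_{|b|\le R}\|\nabla^2S(b)-E\nabla^2S(b)\|^2\lesssim q\kappa .$$
Outside an event of probability $O(\kappa/q)$, we thus have $-\nabla^2S\succeq\tfrac12c_0q\mathbf I$ throughout the ball. There, $S(\hat\mu)\ge S(\mu)$ implies $|\hat\mu-\mu|\le4|\nabla S(\mu)|/(c_0q)$. Together with (6), this gives $E|\hat\mu-\mu|^2\lesssim\kappa/q$.

If the tree is known, simulate sequences on it with $u=1$ and $L=q$, apply the pairwise estimator, and average over the simulation. The risk is $O(1/q)$. ∎

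## B Lower Bounds

From now on $\mathbf P=\mathbf I$ and $N_e\equiv1$. We embed the sample in a finite population and construct a score for the drift. Its variance is controlled by the smoothness of the population's trait distribution, which we then bound by an entropy balance.

### B.1 A Finite Population

Let $N$ be a large power of 2 and put $\eta=1/N$. Consider a stationary Wright–Fisher population with $N$ individuals at each date in $\eta\mathbb Z$. Each individual independently chooses a uniform parent, and its trait $Z$ is the parent's plus an independent $\mathcal N(0,\eta\mathbf I)$ displacement. Traits are measured relative to the first individual at date 0.

Each individual is independently *marked* with probability $1-e^{-\theta\eta}$. An unmarked individual copies its parent's sequence. A marked one updates it using independent auxiliary randomness, in such a way that the overall transition is that of the substitution model over time $\eta$. This is possible because the total substitution rate is at most $\theta$. Let $\mathcal F_t$ contain everything up to date $t$.

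Round the sampling dates to the grid, and let sample $i$ be individual $i$ at date $t_i$. As $N\to\infty$, the matrix of MRCA dates converges in law to that of the coalescent, with uniformly exponential tails (Kingman 1982; Rodrigo and Felsenstein 1999). Given this matrix, sequences and trait differences follow the model of Section 2.1, so they converge jointly with it. We always let $N\to\infty$ with the schedule and $\theta$ fixed.

**Definition:** A *class* consists of the individuals that have the same most recent marked ancestor, called its *founder*. Every individual counts as its own ancestor and descendant. The *age* of a class is the time since its founder. If $\theta=0$, there is one class, of infinite age. At a given date, $p_\ell>0$ denotes the frequency of class $\ell$ and $\nu_\ell$ the empirical distribution of its traits.

Members of a class have the same sequence. Let $A(r)$ be the number of ancestors of a whole generation at lag $r$. Then
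$$EA(r)\le1+3/r.\tag{7}$$
Indeed, $k$ individuals have on average $N(1-(1-\eta)^k)\le k-\eta k(k-1)/3$ parents. By Jensen's inequality, $1/(EA-1)$ increases by at least $\eta/3$ per generation.

Let $\varphi_s$ be the $\mathcal N(0,s\mathbf I)$ density. For a density $f$, write $H(f)=-\int f\log f$ and $J(f)=\int|\nabla f|^2/f$. For finitely supported $\nu$, the function $s\mapsto J(\nu*\varphi_s)$ is nonincreasing and at most $M/s$. It also satisfies de Bruijn's identity $\frac{d}{ds}H(\nu*\varphi_s)=\frac12J(\nu*\varphi_s)$ (Stam 1959). Define
$$j_N(s)=E\sum_\ell p_\ell\,J(\nu_\ell*\varphi_s).$$
By stationarity, this does not depend on the date.

### B.2 A Score with Small Variance

A *test function* is a bounded function $F(\mathbf X,Z_1,\dots,Z_n)$ that is smooth in the traits, with bounded derivatives. Let $\partial_iF$ denote its derivative in the first coordinate of $Z_i$.

**Lemma 2.** *Let $0\le a<b<\bar b\le2$ be grid dates, and let $n'$ samples have dates strictly between $a$ and $\bar b$. There is an $\mathcal F_{\bar b}$-measurable variable $U$ with $E[U\mid\mathcal F_a]=0$ such that, for every test function,*
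$$E[FU]=-\sum_i(t_i\wedge b-a)_+\,E\,\partial_iF,\tag{8}$$
*and*
$$EU^2\lesssim\left(n'+\frac1{\bar b-b}\right)\left(\int_0^{\bar b-a}\sqrt{j_N(s)}\,ds\right)^2.\tag{9}$$

**Proof:** *Construction.* The *targets* are the $n'$ samples together with the entire generation at $\bar b$. The *skeleton* consists of their ancestors with dates in $(a,\bar b]$. A *node* is a target or an individual with at least two children in the skeleton. Every other skeleton member has exactly one child in the skeleton. Thus each skeleton member $x$ has a unique first node $v(x)$ at or below it.

For a node $v$ with date $t_v$ and a grid date $t<t_v$, let $\nu_{v,t}$ be the trait distribution at date $t$ of the class containing the ancestor of $v$. Let $g_v(t)$ be the first coordinate of
$$\nabla\log(\nu_{v,t}*\varphi_{t_v-t})(Z_v).$$
For a skeleton member $x$ with date $t+\eta\le b$, put $G(x)=g_{v(x)}(t)$. Set $U=\eta\sum_xG(x)$, summing over these $x$.

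*The identity.* Fix an individual $x$ at date $t+\eta$. Whether it belongs to the skeleton, and the identity of $v(x)$, depend only on later parent choices. Let $\mathcal H_x$ be generated by:

- $\mathcal F_t$, all marks and all auxiliary variables;
- all parent choices except that of $x$, and the class of the parent of $x$;
- all displacements except those of the individuals from $x$ down to $v(x)$.

Given $\mathcal H_x$, the parent of $x$ is uniform in its class. Hence $Z_v$, for $v=v(x)$, has density $\nu_{v,t}*\varphi_{t_v-t}$. All sequences are $\mathcal H_x$-measurable, as are the traits of samples not descended from $x$. Every sample descended from $x$ also descends from $v$, and its trait is $Z_v$ plus an $\mathcal H_x$-measurable vector. Integration by parts gives
$$E[G(x)\mid\mathcal H_x]=0,\qquad E[FG(x)\mid\mathcal H_x]=-\sum_{i\text{ descended from }x}E[\partial_iF\mid\mathcal H_x].\tag{10}$$
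Each sample with $t_i>t$ descends from exactly one skeleton member at $t+\eta$. Summing (10) proves (8) and $E[U\mid\mathcal F_a]=0$.

*The variance.* Write $U^2=\eta\sum_xG(x)V_x$, where
$$V_x=2\eta\sum_{x':\,t_{x'}<t_x}G(x')+\eta\sum_{x':\,t_{x'}=t_x}G(x').$$
Delete all targets descended from $x$, rebuild the skeleton and its nodes, and let $V_x^\circ$ be the same expression for the new skeleton. It is $\mathcal H_x$-measurable, so (10) yields
$$EU^2=\eta\,E\sum_xG(x)(V_x-V_x^\circ).$$

The deletion has only a local effect. It removes the terms with $v(x')=v$, where $v=v(x)$. Let $w$ be the nearest node strictly above $x$, if there is one. Nothing else changes unless $w$ is a non-target with exactly two skeleton children. In that case, let $v'$ be the first node at or below its other child. The terms that used $g_w$ now use $g_{v'}$.

Put
$$\Gamma_v=\eta\sum_{a\le t<t_v\wedge b}|g_v(t)|,$$
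and let $\mathcal V$ be the set of nodes $v(x)$ with $t_x\le b$. We obtain
$$EU^2\le2E\sum_{v\in\mathcal V}\Gamma_v(\Gamma_v+\Gamma_w+\Gamma_{v'})\le7E\sum_{v\in\mathcal V}\Gamma_v^2 .$$
Here $\Gamma_w$ and $\Gamma_{v'}$ are present only in the exceptional case. Both $w$ and $v'$ then belong to $\mathcal V$, and a node serves at most twice as $w$ and once as $v'$.

For a fixed individual $v$, the event $\{v\in\mathcal V\}$ is determined by the parent choices of individuals later than $t_v\wedge b$. Condition on those choices. For $t<t_v\wedge b$, the ancestor of $v$ at date $t$ is still uniform and independent of $\mathcal F_t$. So $g_v(t)$ has conditional second moment at most $j_N(t_v-t)$. Minkowski's inequality and the monotonicity of $j_N$ give
$$E\sum_{v\in\mathcal V}\Gamma_v^2\le E|\mathcal V|\left(\int_0^{\bar b-a}\sqrt{j_N(s)}\,ds\right)^2.$$

Finally, suppose the generation at $\bar b$ has $A$ ancestors at $b$. The skeleton up to $b$ is a forest spanned by at most $n'+A$ individuals, so it has at most $n'+A$ branching points. Thus $|\mathcal V|\le2(n'+A)$, and (7) proves (9). ∎

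### B.3 Smoothness of the Population

Put $r_0=1/(1+\theta)$. Given $s$, call a class *old* if its age is at least $s$. Let $\Omega_\ell$ be the set of points within distance $\sqrt s$ of the support of $\nu_\ell$.

The next lemma adapts two familiar methods to a population of fixed size with mutation. These are chaining along the genealogy (compare Dawson and Hochberg 1982) and bounding hitting probabilities by supersolutions (compare Lalley and Zheng 2011).

**Lemma 3.** *Let $M\le2$, and let $s\le r_0$ be an integer power of 2. Then*
$$\limsup_{N\to\infty}E\sum_{\ell\text{ old}}\operatorname{vol}(\Omega_\ell)\lesssim\frac{s^{M/2-1}}{K(r_0/s)}.$$

**Proof:** *The last $s$ units of time.* Let $\pi(r)$ be the probability that a given individual has a descendant, time $s$ later, displaced by at least $r$. By (7), $N\pi(r)\lesssim1/s$.

Split the ancestral lines of the later generation at lags $s/2,s/4,\dots,\eta$. By (7), the expected number of distinct segments of duration $2^{-k}s$ is $O(2^k/s)$. A total displacement of at least $r$ forces a displacement of at least $c2^{-k/4}r$ on such a segment, for some $k$. For $r\ge\sqrt s$, a union bound gives
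$$N\pi(r)\lesssim\sum_{k\ge0}\frac{2^k}s\,e^{-c2^{k/2}r^2/s}\lesssim\frac1s\,e^{-cr^2/s}.$$

For an integrable $w\ge0$, define
$$\Phi(w)=E\sum_\ell\int\left(1-e^{-p_\ell(\nu_\ell*w)(y)}\right)dy .$$
This functional is monotone and 1-Lipschitz in $L^1$, and $\Phi(0)=0$. An old class was already present time $s$ earlier. Take a union bound over its members at that date and use $\min(1,x)\le2(1-e^{-x})$. The result is
$$E\sum_{\ell\text{ old}}\operatorname{vol}(\Omega_\ell)\le2\Phi(w_0)\quad\text{whenever }w_0(y)\ge Cs^{-1}e^{-c|y|^2/s}.\tag{11}$$

*One generation.* Put $Tw=\varphi_\eta*(1-e^{-\eta w})/\eta$. For an existing class, let $x=p_\ell(\nu_\ell*Tw)(y)\in[0,N]$. The $N$ offspring are conditionally independent. Hence the expected integrand of $\Phi(w)$ for this class in the next generation is at most
$$1-(1-\eta x)^N\le1-e^{-x}+\eta x^2e^{-x}\le(1+\eta)(1-e^{-x}).$$
On average at most $\theta$ new classes appear, and each contributes at most $\eta\|w\|_1$. By stationarity,
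$$\Phi(w)\le(1+\eta)\Phi(Tw)+\theta\eta\|w\|_1.\tag{12}$$

*A supersolution.* Let $s'=C_1s$, $\rho=r+s'$ and $\Lambda=3+\log(\rho/s')$. Define
$$w_r(y)=\begin{cases}B\rho^{-1}e^{-z},\quad z=|y|^2/(4\rho),&M=1,\\ B(\rho\Lambda)^{-1}e^{-z},\quad z=(1-1/\Lambda)|y|^2/(2\rho),&M=2.\end{cases}$$
Direct differentiation, with $\Delta$ the Laplacian, gives
$$\frac\rho w\left(\partial_rw-\tfrac12\Delta w+\tfrac12w^2\right)=\begin{cases}-\frac34+\frac z2+\frac B2e^{-z},&M=1,\\[2pt] \frac1\Lambda\left(-2+z-\frac z{\Lambda-1}+\frac B2e^{-z}\right),&M=2.\end{cases}$$
Both expressions are nonnegative when $B\ge4e^4$. Choose the constants $C_1$ and then $B$ so that $w_0$ also satisfies the condition in (11). In both dimensions,
$$\|w_r\|_1\lesssim s^{M/2-1}/K(r/s).$$

For fixed $s$, Taylor expansion in $L^1$ gives $Tw_r=w_r+\frac\eta2(\Delta w_r-w_r^2)+O(\eta^2)$, uniformly for $r\le r_0$. Thus $Tw_r\le w_{r+\eta}$ up to an error of $L^1$ norm $O(\eta^2)$. Iterating (12) yields
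$$\limsup_{N\to\infty}\Phi(w_0)\le e^{r_0}\left(\|w_{r_0}\|_1+\theta\int_0^{r_0}\|w_r\|_1\,dr\right)\lesssim\frac{s^{M/2-1}}{K(r_0/s)}.$$
The last step uses (1) and $\theta r_0\le1$. ∎

**Lemma 4.** *For every $M$ and every $s>0$,*
$$\limsup_{N\to\infty}j_N(s)\lesssim\frac1{s\,K(r_0/s)}.$$

**Proof:** The bound $j_N(s)\le M/s$ suffices if $M\ge3$ or $s\ge r_0$. By monotonicity and (1), it remains to bound $j_N(2s)$ for $M$ and $s$ as in Lemma 3. Assume $\eta\le s/2$.

Let
$$D(\nu)=H(\nu*\varphi_s)-H(\varphi_s),\qquad\mathcal D=E\sum_{\ell\text{ old}}p_\ell D(\nu_\ell).$$
Each $D(\nu_\ell)$ is a mutual information and lies in $[0,\log N]$. We compare its increase through diffusion with its decrease through resampling.

Fix an old class, with frequency $p$, trait distribution $\nu$ and neighborhood $\Omega$. Its size $k$ in the next generation has mean $Npe^{-\theta\eta}$. Given $k\ge1$, its new traits are independent draws from $\nu*\varphi_\eta$. Let $\nu'$ be their empirical distribution.

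The difference $H(\nu*\varphi_{s+\eta})-EH(\nu'*\varphi_s)$ is the expected Kullback–Leibler divergence of $\nu'*\varphi_s$ from its mean. Bounding this by the $\chi^2$ divergence shows that it is at most $\chi/k$, where
$$\chi=\int\frac{\nu*\varphi_\eta*(\varphi_s^2)}{\nu*\varphi_{s+\eta}}\,dy .$$
A Gaussian calculation gives $(\varphi_\eta*\varphi_s^2)/\varphi_{s+\eta}\le C\varphi_{3s}$. The integrand is therefore at most
$$C\max_{x\in\operatorname{supp}\nu}\varphi_{3s}(y-x)\lesssim s^{-M/2}\int_\Omega\varphi_{6s}(y-z)\,dz,$$
and so $\chi\lesssim s^{-M/2}\operatorname{vol}(\Omega)$.

By de Bruijn's identity, the expected contribution of this class in the next generation is at least
$$pe^{-\theta\eta}\left(D(\nu)+\tfrac\eta2J(\nu*\varphi_{2s})\right)-\eta\chi .$$
Classes that have just become old contribute nonnegative amounts. Stationarity therefore implies
$$\tfrac12e^{-\theta\eta}\,E\sum_{\ell\text{ old}}p_\ell J(\nu_\ell*\varphi_{2s})\le\theta\mathcal D+Cs^{-M/2}E\sum_{\ell\text{ old}}\operatorname{vol}(\Omega_\ell).\tag{13}$$
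Lemma 3 bounds the last term, which completes the proof when $\theta=0$.

Suppose $\theta>0$. The class of a random individual has expected age at most $1/\theta$. The individual's expected squared displacement from the founder is thus at most $M/\theta$. The Gaussian maximum entropy bound and Jensen's inequality give $\mathcal D\le\frac M2\log(1+1/(\theta s))$.

Classes that are not old have expected total frequency at most $\theta s$, so they contribute $O(\theta)$ to $j_N(2s)$. With $x=r_0/s\ge1$, this contribution and $\theta\mathcal D$ are both bounded by
$$C\,\frac{\log(1+x)}{sx}\lesssim\frac1{sK(x)}.\qquad∎$$

### B.4 Proof of the Lower Bounds in Theorems 1 and 2

Lemma 4 and the reverse Fatou lemma, with dominating function $\sqrt{M/s}$, give
$$\limsup_{N\to\infty}\left(\int_0^r\sqrt{j_N(s)}\,ds\right)^2\lesssim\frac r{K(r_0/r)}.\tag{14}$$
Restrict attention to test functions that depend on the traits only through their differences. We construct a variable $U$ satisfying
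$$E[FU]=-\sum_it_i\,E\,\partial_iF,\qquad\limsup_{N\to\infty}EU^2\lesssim\frac q{K(qr_0)}.\tag{15}$$

*Case $q=\lfloor\sqrt n\rfloor$.* Choose an integer power of 2, denoted $\delta$, in $(n^{-1/2}/2,n^{-1/2}]$. Apply Lemma 2 with $(a,b,\bar b)=(k\delta,(k+1)\delta,(k+2)\delta)$ for $0\le k<1/\delta$, and add the resulting variables. The identity in (15) follows from (8).

Variables whose indices differ by at least two are orthogonal, and each sample is counted in at most two of the numbers $n'$. Hence (9) and (14) give
$$\limsup EU^2\lesssim(n+\delta^{-2})\frac\delta{K(r_0/(2\delta))}\lesssim\frac q{K(qr_0)}.$$

*Case $q=m$.* Apply Lemma 2 with $a$ and $\bar b$ consecutive distinct sampling dates, and $b$ a grid date nearest their midpoint. Then $n'=0$. Multiply each variable by $(\bar b-a)/(b-a)$ and add. This gives the identity in (15) with $t_i-\min_jt_j$ in place of $t_i$, which is equivalent because $\sum_i\partial_iF=0$.

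The summands are orthogonal. If $\delta_k$ are the gaps between dates, then by (1),
$$\limsup EU^2\lesssim\sum_k\frac1{K(r_0/\delta_k)}\lesssim\sum_k\frac{1+m\delta_k}{K(mr_0)}\lesssim\frac m{K(mr_0)}.$$

*Conclusion.* Let $\mu=(\varepsilon,0,\dots,0)$, and let $0\le F\le1$. Apply (15) to the test function obtained by shifting each $Z_i$ by $\mu t_i$. It shows that the derivative of $E_\mu F(\mathbf X,\mathbf Y)$ in $\varepsilon$ is at most $(EU^2)^{1/2}$ in absolute value.

Integrate in $\varepsilon$, let $N\to\infty$, and take the supremum over $F$. Under the coalescent, the laws of $(\mathbf X,(Y_i-Y_1)_i)$ at drifts $0$ and $\mu$ are then within total variation distance
$$C\varepsilon\sqrt{q/K(qr_0)}.$$
Take $\varepsilon=c\sqrt{K(qr_0)/q}$, with $c$ so small that $\varepsilon\le R$ and this distance is at most $1/2$.

Give $y_0$ a $\mathcal N(0,\sigma^2\mathbf I)$ prior. As $\sigma\to\infty$, under either drift, the joint law of $(\mathbf X,(Y_i-Y_1)_i)$ and $Y_1$ is within $o(1)$ in total variation of the product of its first marginal and this prior. The two laws of the full data are therefore within $1/2+o(1)$. Under one of them, any estimator errs by at least $\varepsilon/2$ with probability at least $1/4-o(1)$. Its maximal risk is at least $\varepsilon^2/16$, which proves Theorem 1.

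For Theorem 2, repeat Lemma 2 with every individual in a class of its own. Then $\mathcal H_x$ contains the whole genealogy, so $F$ may also depend continuously on the matrix of MRCA dates. Now $j_N(s)=M/s$, and the argument above applies with $K\equiv1$. ∎

## C Two-Step Estimators

**Proof of Theorem 3:** The error is $\sum_i\lambda_iZ_i$, and it suffices to consider one coordinate.

Suppose first that the weights are deterministic. The expected tree distance between distinct tips is $|t_i-t_j|+2$. With $f(t)=\sum_{t_i\ge t}\lambda_i$, the mean squared error is
$$-\tfrac12\sum_{i\ne j}\lambda_i\lambda_j(|t_i-t_j|+2)=\int_0^1f^2+\sum_i\lambda_i^2\ge\left(\int_0^1f\right)^2=1 .$$

For general weights we use the population of Section B.1. Let $V_N=E(\sum_i\lambda_iZ_i)^2$. The weights take finitely many values, so uniform integrability shows that $V_N$ converges to the coalescent mean squared error. Below, sums over $t$ range over the grid dates in $(0,1]$.

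*Two bounds on the error.* Let $\mathcal G$ be generated by $\mathcal F_0$ and, for every later individual, its mark, its sequence and the class of its parent. Given $\mathcal G$, parents are independent and uniform within the prescribed classes.

Let $T_\ell(t)$ be the conditional expectation, given $\mathcal G$, of the variance of $\nu_\ell$ at date $t$. It is zero for a newly founded class. If an existing class has $k\ge1$ members at $t+\eta$, then
$$T_\ell(t+\eta)=(1-1/k)(T_\ell(t)+\eta).\tag{16}$$
In particular, $T_\ell(t)$ is $\mathcal F_t$-measurable.

Among the samples with $t_i\ge t$, let $k_\ell(t)$ count those whose ancestor at $t$ lies in class $\ell$, and let $f_\ell(t)$ be their total weight. Both are $\mathcal G$-measurable, and $\eta\sum_{t,\ell}f_\ell=1+o(1)$ by (3). We claim that, with $0/0=0$,
$$V_N\ge\eta E\sum_{t,\ell}\frac{f_\ell^2}{k_\ell},\qquad V_N\ge\eta E\sum_{t,\ell}\frac{f_\ell^2\,T_\ell}{p_\ell}.\tag{17}$$

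For the first bound, condition on all parents, marks and sequences. Each displacement has variance $\eta$ and is multiplied by the total weight of the samples below it. Within class $\ell$ at date $t$, these multipliers sum to $f_\ell$, and at most $k_\ell$ of them are nonzero. Cauchy–Schwarz gives the bound.

For the second, consider the martingale $E[\sum_i\lambda_iZ_i\mid\mathcal G,\mathcal F_t]$. Its increment at $t$ is a linear combination of the deviations of the individuals at $t$ from the mean traits of their parents' classes. The coefficients are $\mathcal G$-measurable and sum to $f_\ell$ over the $Np_\ell$ members of class $\ell$. Given $\mathcal G$, the deviations are uncorrelated, and by (16) each has variance at least $T_\ell(t)$. Cauchy–Schwarz again gives the bound.

Set $s=1/n$ and
$$B_N=\eta E\sum_{t,\ell}\frac{p_\ell}{T_\ell+s}.$$
Split $f_\ell$ as $f_\ell T_\ell/(T_\ell+s)+f_\ell s/(T_\ell+s)$. By exchangeability within a generation,
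$$E\sum_\ell\frac{k_\ell s^2}{(T_\ell+s)^2}\le nE\sum_\ell\frac{p_\ell s^2}{(T_\ell+s)^2}\le E\sum_\ell\frac{p_\ell}{T_\ell+s}.$$
Applying Cauchy–Schwarz to each part and using (17), we get
$$1-o(1)\le2\sqrt{V_NB_N}.\tag{18}$$

*A bound on $B_N$.* Put $g(x)=\log(1+x/s)$ and $\Psi_t=\sum_\ell(p_\ell-\eta)g(T_\ell)$. Use primes for values at $t+\eta$. For a surviving class, concavity and (16) give
$$(p'-\eta)g(T')\ge(p'-\eta)g(T+\eta)-\eta\frac{T'}{T'+s}.$$
This also holds for an extinct class if we set $p'=T'=0$. Since $E[p'\mid\mathcal F_t]\ge p(1-\theta\eta)$,
$$\frac{E\Psi_{t+\eta}-E\Psi_t}\eta\ge E\sum_\ell\frac{p_\ell-\eta}{T_\ell+\eta+s}-\theta E\sum_\ell p_\ell\,g(T_\ell+\eta)-E\sum_\ell\frac{T'_\ell}{T'_\ell+s}.\tag{19}$$

The expected trait variance of the whole population is at most 1, so $E\sum_\ell p_\ell T_\ell\le1$. By Jensen's inequality, both $E\Psi_t$ and $E\sum_\ell p_\ell g(T_\ell+\eta)$ lie in $[0,\log(1+2n)]$.

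Marks are independent of parent choices. By (7), the expected number of classes of age exactly $r>0$ is therefore at most $\theta\eta(1+3/r)$. The expected numbers of age zero and of age greater than 1 are at most $\theta$ and 4, respectively. In particular, $\eta$ times the expected number of classes tends to zero.

Given all parents and marks, the expectation of $T_\ell$ is at most the age of the class. This is true at date 0, by comparison with the squared displacement from the founder, and (16) preserves it. Consequently
$$E\sum_\ell\frac{T_\ell}{T_\ell+s}\le4+\theta\eta\sum_{0<r\le1}\left(1+\frac3r\right)\min\left(1,\frac rs\right)\lesssim1+\theta\log n .$$

Multiplying (19) by $\eta$ and summing over $t$ now gives $\limsup_NB_N\lesssim(1+\theta)\log n$. Inequality (18) completes the proof. ∎
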